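\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ts}{\theta^{\ast}}

\title{Global Optimization without Convexification:\\
Ridge-Regularized Lipschitz Functions under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study global minimization of $\E f(\theta+\omega)+\frac{\kappa}{2}\norm{\theta}^2$, where $f$ is any $L$-Lipschitz function on $\R^d$ and $\omega\sim\N(0,\sigma^2I)$. Dvijotham, Fazel and Todorov convexified this problem through risk-aversion. We show that the nonconvex problem itself can be solved, with exponential dependence only on $\Lambda=\max\{2,L/(\kappa\sigma)\}$. Over any closed convex set, restarted stochastic dual averaging reaches error $\eps\kappa\sigma^2$ with $O_\Lambda(\eps^{-\Lambda^2/2-3})$ gradients and projections, in every dimension. This exponent is optimal up to an additive constant when the set is accessed by projections. Without constraints, $e^{\Lambda^2+O(\Lambda)}\eps^{-2}$ stochastic gradients suffice, up to a $\log\log(1/\eps)$ factor, together with $\Lambda^{O(\Lambda^2)}d\,\eps^{-2.01}$ arithmetic operations. We prove that $e^{\Omega(\Lambda^2)}$ queries are necessary, even for the convex surrogate, and that time $\Lambda^{o(\Lambda^2)}\mathrm{poly}(d/\eps)$ would contradict the randomized exponential time hypothesis. Finally, we obtain globally optimal policy search for arbitrary nonlinear systems with bounded costs and features, injected Gaussian input noise and a ridge penalty on the gains. It runs in polynomial time when the cost range is a fixed multiple of $\kappa\sigma^2$.
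\end{abstract}

\section{INTRODUCTION}

It is a common belief that a problem in many variables must be made convex before it can be solved globally. \citet{DFT} found a very general way of making it so. They showed that, for Gaussian noise $\omega\sim\N(0,\sigma^2I)$ and essentially any $f$, the risk-averse objective
\begin{equation}\label{eq:F}
F(\theta)=\frac1\alpha\log\E\, e^{\alpha f(\theta+\omega)}+\frac\kappa2\norm{\theta}^2
\end{equation}
is convex as soon as $\alpha\kappa\sigma^2\ge1$. They judged its minimizer by the expected cost
\begin{equation}\label{eq:J}
J(\theta)=\E f(\theta+\omega)+\frac\kappa2\norm{\theta}^2 ,
\end{equation}
which is in general nonconvex, and they left two difficulties for future work. For an $L$-Lipschitz $f$, both are governed by the ratio $\Lambda=L/(\kappa\sigma)$. The first is suboptimality. Their bound on the error in $J$ is $\alpha L^2\sigma^2/2\ge\Lambda^2\kappa\sigma^2/2$, and it does not improve with more computation. The second is variance: the constant in their $\eps^{-2}$ convergence rate is exponential in $\Lambda^2$.

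In this paper we show that the second cost is unavoidable, and that once it is paid the first can be removed altogether. The starting point is that a plain stochastic gradient method approaches \emph{every} stationary point of $J$ with a probability that is inverse polynomial in the number of steps and independent of the dimension (section~\ref{sec:general}). Restarts then solve the problem globally over any closed convex set, in polynomial time for fixed $\Lambda$. For unconstrained problems we remove $\Lambda$ from the exponent of $\eps$. The global minimum of $J$ is found from $e^{O(\Lambda^2)}\eps^{-2}\log\log(1/\eps)$ gradients, in time linear in the dimension (section~\ref{sec:alg}). Section~\ref{sec:lower} gives lower bounds that match the form of the dependence on $\Lambda$, for queries, for projections and, under a standard complexity hypothesis, for time. Section~\ref{sec:control} applies the results to ridge-regularized policy search with bounded costs and features. All guarantees concern the smoothed objective \eqref{eq:J}, and the exponent of the running time contains large absolute constants.

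\subsection{RELATED WORK}

Existing global guarantees for Gaussian smoothing assume a favorable landscape. \citet{Hazan} require local strong convexity at every scale. \citet{Yi} require local strong convexity at the optimum and a concentrated Gibbs measure. General guarantees for Langevin dynamics can be exponential in the dimension \citep{Raginsky}, and large-deviation estimates for stochastic gradient descent depend on the barriers of the landscape \citep{Azizian}. Global results for policy gradients rely on linear-quadratic structure \citep{Fazel}, or on expressiveness and coverage conditions \citep{Agarwal}.

The closest algorithmic result we know is that of \citet{Zhang}. They minimize Lipschitz losses of norm-bounded halfspaces and neural networks by random restarts, in time polynomial in the dimension but exponential in a power of $1/\eps$. They also show that polynomial dependence on $1/\eps$ is NP-hard in their setting, which has a norm constraint and no ridge penalty. To our knowledge, no earlier method is polynomial in both $d$ and $1/\eps$ for \eqref{eq:J} with arbitrary Lipschitz $f$ and arbitrary fixed $\Lambda$.

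Several ideas in the proofs come from elsewhere. Approximating an unknown solution by a short sample average is Maurey's method \citep{Pisier}, used algorithmically by \citet{LMM}. \citet{Eldan} related the structure of Gibbs measures to the size of their sets of gradients. \citet{DX} compare decision-dependent sampling with sampling at an equilibrium, under a contraction condition that we do not have. Convergence of stochastic approximation to an attractor with positive probability is classical \citep{Pemantle}. Our relative entropy calculation parallels the redundancy of plug-in codes \citep{GdR}. The local step of section~\ref{sec:alg} is a Lyapunov--Schmidt reduction onto an active subspace \citep{Constantine}.

\section{NOTATION}\label{sec:notation}

Replacing $f$ by $f(\sigma\,\cdot)/(\kappa\sigma^2)$, we take $\kappa=\sigma=1$ until section~\ref{sec:control}. Then $f:\R^d\to\R$ is $\Lambda$-Lipschitz, and an error $\eps\in(0,1]$ corresponds to $\eps\kappa\sigma^2$ in the original units. Since $\Lambda$ is only an upper bound, we assume $\Lambda\ge2$. We put $\lambda=3+\log(1/\eps)$. Constants in $O(\cdot)$ are absolute unless they carry a subscript.

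We write $\omega\sim\N(0,I)$ and $\bar f(\theta)=\E f(\theta+\omega)$. From $\nabla\bar f(\theta)=\E\nabla f(\theta+\omega)$ and $\nabla^2\bar f(\theta)=\E[\nabla f(\theta+\omega)\omega^T]$ we get $\norm{\nabla\bar f}\le\Lambda$ and $\norm{\nabla^2\bar f}\le\Lambda$. The density of $\N(\theta,I)$ relative to $\N(0,I)$ is
\[
\rho_\theta(y)=\exp(\theta^Ty-\tfrac12\theta^T\theta).
\]
We use the same formula for complex $\theta$. In both cases $\E|\rho_\theta(\omega)|^2=e^{\norm{\theta}^2}$, where $\norm{\cdot}$ is the Euclidean or Hermitian norm. Projection onto a closed convex set $\C$ is $\Proj_\C$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$.

Algorithms access $f$ through a \emph{gradient oracle}. At almost every $y$ it returns a random vector $G$ with $\E G=\nabla f(y)$ and $\E\norm{G}^2\le\Lambda^2$, using fresh randomness on each call. Upper bounds on time count real arithmetic operations, including exponentials, square roots and random draws.

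We use the inequality
\begin{equation}\label{eq:dp}
P(A)\ \ge\ \exp\Big(-\frac{\KL(Q\,\|\,P)+\log2}{Q(A)}\Big),
\end{equation}
which is the data processing inequality for the indicator of an event $A$.

\section{GENERAL OPTIMIZATION PROBLEMS}\label{sec:general}

Let $\C\subset\R^d$ be nonempty, closed and convex, and consider
\[
\min_{\theta\in\C}\ J(\theta)=\bar f(\theta)+\tfrac12\norm{\theta}^2 .
\]
The minimum is attained because $J$ is coercive. A point $\ts$ is \emph{stationary} if $\ts=\Proj_\C(-\nabla\bar f(\ts))$. This is the first-order optimality condition, so every global minimizer is stationary.

Algorithm~\ref{alg:da} is regularized dual averaging \citep{Xiao}. For $\C=\R^d$ it reads $\theta_t=\theta_{t-1}-\frac1t(G_t+\theta_{t-1})$, which is stochastic gradient descent with the textbook step size.

\begin{algorithm}[h]
\begin{algorithmic}
\State $\theta_0\gets\Proj_\C(0)$
\For{$t=1,\dots,T$}
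\State draw $y_t\sim\N(\theta_{t-1},I)$ and let $G_t$ be the oracle's answer at $y_t$
\State $\theta_t\gets\Proj_\C(-\bar G_t)$, where $\bar G_t=\frac1t\sum_{s\le t}G_s$
\EndFor
\end{algorithmic}
\caption{Stochastic dual averaging for \eqref{eq:J}}\label{alg:da}
\end{algorithm}

\begin{theorem}[Universal Reachability]\label{thm:reach}
Let $\ts$ be any stationary point and let $T\ge1$. With probability at least $\frac14(eT)^{-(\Lambda^2+1)/2}$, algorithm~\ref{alg:da} satisfies
\[
\norm{\theta_T-\ts}^2\le\frac{2\Lambda^4}{T}\qquad\text{and}\qquad J(\theta_T)-J(\ts)\le\frac{2\Lambda^5}{T}.
\]
\end{theorem}

\begin{proof}
Let $P$ be the law of $(y_t,G_t)_{t\le T}$. Let $Q$ be the law obtained by drawing every $y_t$ independently from $\N(\ts,I)$, with the same oracle. Under both laws, $\theta_t$ is the same function of $G_1,\dots,G_t$.

Under $Q$ the $G_t$ are i.i.d.\ with mean $\mu=\nabla\bar f(\ts)$. Their total variance $v$ satisfies $\norm{\mu}^2+v\le\Lambda^2$. Put $r_t=\norm{\bar G_t-\mu}$, so that $\E_Qr_t^2=v/t$. Since $\ts=\Proj_\C(-\mu)$ and projections are nonexpansive,
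\[
\norm{\theta_0-\ts}\le\norm{\mu},\qquad\norm{\theta_t-\ts}\le r_t\quad(t\ge1).
\]
The chain rule for relative entropy gives
\begin{equation}\label{eq:kl}
\KL(Q\,\|\,P)=\frac12\sum_{t=0}^{T-1}\E_Q\norm{\theta_t-\ts}^2
\le\frac12\Big(\norm{\mu}^2+\sum_{t=1}^{T-1}\frac vt\Big)\le\frac{\Lambda^2}2\log(eT).
\end{equation}
Let $A=\{r_T^2\le\Lambda^2(\Lambda^2+2)/T\}$. By Markov's inequality, $Q(A)\ge(\Lambda^2+1)/(\Lambda^2+2)$. Since $\Lambda^2(\Lambda^2+2)\le(\Lambda^2+1)^2$, inequality \eqref{eq:dp} yields $P(A)\ge\frac14(eT)^{-(\Lambda^2+1)/2}$.

On $A$, the vector $\Delta=\theta_T-\ts$ satisfies $\norm{\Delta}^2\le r_T^2\le2\Lambda^4/T$. The definition of $\theta_T$ as a projection gives $(\bar G_T+\theta_T)^T\Delta\le0$, and hence $(\mu+\ts)^T\Delta\le r_T\norm{\Delta}-\norm{\Delta}^2$. As $\nabla J(\ts)=\mu+\ts$ and $\nabla J$ is $(1+\Lambda)$-Lipschitz,
\[
J(\theta_T)-J(\ts)\le r_T\norm{\Delta}+\frac{\Lambda-1}2\norm{\Delta}^2\le\frac{1+\Lambda}2r_T^2\le\frac{2\Lambda^5}T .\qedhere
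\]
\end{proof}

\subsection{INTERPRETATION}

Theorem~\ref{thm:reach} holds even when $\ts$ repels the gradient flow. If the query points happened to be distributed around $\ts$, the average gradient would reproduce $\ts$ up to an error $\Lambda/\sqrt t$. At that distance, making the next query look like one drawn around $\ts$ costs only $\Lambda^2/(2t)$ in relative entropy. These costs sum to a logarithm, and the dimension never appears.

One consequence is geometric. Stationary points at mutual distances above $3\Lambda^2/\sqrt T$ define disjoint events, so there are at most $4(eT)^{(\Lambda^2+1)/2}$ of them. The stationary set therefore has box dimension at most $\Lambda^2+1$, whatever $d$ is.

The scale $\Lambda^2$ also explains the earlier suboptimality bound. Let $\Delta_0=\ts-\theta_0$. Then $\norm{\ts}^2\ge\norm{\theta_0}^2+\norm{\Delta_0}^2$, and so $J(\theta_0)-J(\ts)\le\Lambda\norm{\Delta_0}-\frac12\norm{\Delta_0}^2\le\Lambda^2/2$. For Lipschitz $f$, the guarantee proved for the convex surrogate is thus already met by the starting point.

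\section{ALGORITHMS AND CONVERGENCE GUARANTEES}\label{sec:alg}

We estimate expectations by the standard median-of-means method \citep{HS}.

\begin{lemma}\label{lem:mom}
Consider $n$ fixed functions of a random sample, with values in Euclidean spaces and second moments at most $S$. From $O((1+S/\eta^2)\log(2n/\delta))$ i.i.d.\ samples, all $n$ means can be estimated within $\eta$, with probability $1-\delta$.
\end{lemma}

\begin{proof}
Use $O(\log(2n/\delta))$ blocks of size $\lceil36S/\eta^2\rceil$. Each block average is within $\eta/3$ of the mean with probability at least $3/4$. By Hoeffding's inequality, with probability $1-\delta$ this holds for a strict majority of the blocks, for every function. Return a block average that is within $2\eta/3$ of a strict majority of the block averages.
\end{proof}

\subsection{Restarts}

\begin{corollary}[Convex Constraints]\label{cor:restart}
For any closed convex $\C$, one can find $\theta\in\C$ with $J(\theta)\le\min_\C J+\eps$, with probability $0.9$, using $(O(\Lambda^5/\eps))^{\Lambda^2/2+3}$ oracle calls, projections and vector operations.
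\end{corollary}

\begin{proof}
Take $T=\lceil4\Lambda^5/\eps\rceil$ and run algorithm~\ref{alg:da} independently $\lceil12(eT)^{(\Lambda^2+1)/2}\rceil$ times. With probability $1-e^{-3}$, some output has error at most $\eps/2$ and lies within distance $1$ of a global minimizer, hence within $\Lambda+1$ of $\theta_0$. Discard the outputs farther than $\Lambda+1$ from $\theta_0$.

For a remaining $\theta$, query the oracle at $\theta_0+U(\theta-\theta_0)+\omega$ with $U$ uniform on $[0,1]$. Then $(\theta-\theta_0)^TG$ has mean $\bar f(\theta)-\bar f(\theta_0)$ and second moment $O(\Lambda^4)$. By lemma~\ref{lem:mom}, $O(\Lambda^6\eps^{-2}\log T)=O(T^{5/2})$ calls per output estimate all the differences $J(\theta)-J(\theta_0)$ within $\eps/4$, with probability $0.99$. Return the output with the least estimate.
\end{proof}

\subsection{Removing $\Lambda$ from the Exponent of $\eps$}

Our main result is the following.

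\begin{theorem}[Global Optimization]\label{thm:main}
Let $\C=\R^d$. There is an algorithm that, with probability $0.9$, returns $\theta$ with $J(\theta)\le\min J+\eps$. It uses
\[
e^{\Lambda^2+O(\Lambda)}\,\eps^{-2}\log\lambda\ \text{ oracle calls}\qquad\text{and}\qquad
(\Lambda\lambda)^{O(\Lambda^2)}\,d\,\eps^{-2}\ \text{ operations}.
\]
The query points are drawn in advance, each with law $\N(0,I)$.
\end{theorem}

Since $\lambda^p\le(100p)^pe^{\lambda/100}$ for $p\ge1$, the operation count is at most $\Lambda^{O(\Lambda^2)}d\,\eps^{-2.01}$. The proof rests on two lemmas. The first locates a global minimizer to constant accuracy. It needs $\Lambda^{O(\Lambda^2)}$ restarts, but these can all share one smaller set of samples.

\begin{lemma}[Shared Samples]\label{lem:pool}
Let $\ts$ minimize $J$ over $\R^d$. From $O(\Lambda^6e^{\Lambda^2})$ oracle calls at independent $\N(0,I)$ points, and in time $\Lambda^{O(\Lambda^2)}d$, one can compute a list of $\Lambda^{O(\Lambda^2)}$ points of norm at most $\Lambda$. With probability $0.94$, the list contains a point within $0.1$ of $\ts$.
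\end{lemma}

\begin{proof}
Put $T=\lceil10^4\Lambda^2\rceil$, $n=\lceil10^4T^2e^{\Lambda^2}\rceil$ and $k=\Lambda^2\log(eT)$. Draw data $\mathcal D=(y_{ti},G_{ti})_{t\le T,\,i\le n}$ with $y_{ti}\sim\N(0,I)$. A \emph{run} is algorithm~\ref{alg:da} on the ball of radius $\Lambda$, with one change. At step $t$ it picks an index $I_t=i$ with probability proportional to $\rho_{\theta_{t-1}}(y_{ti})$ and uses $G_t=G_{tI_t}$. Note that $\ts=-\nabla\bar f(\ts)$ lies in this ball and is stationary for it.

Let $P$ be the joint law of $\mathcal D$ and the indices of one run. Under $Q$, let the $I_t$ be independent and uniform, let $y_{tI_t}\sim\N(\ts,I)$, and let all other points be $\N(0,I)$, with the same oracle. Relative to the law of $\mathcal D$ with independent uniform indices, $Q$ and $P$ have densities
\[
\prod_t\rho_{\ts}(y_{tI_t})\qquad\text{and}\qquad
\prod_t\frac{\rho_{\theta_{t-1}}(y_{tI_t})}{Z_t},\qquad\text{where } Z_t=\frac1n\sum_i\rho_{\theta_{t-1}}(y_{ti}).
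\]
Under $Q$, the selected gradients have the same law as under $Q$ in theorem~\ref{thm:reach}. Also $I_t$ and the $t$-th row of $\mathcal D$ are independent of $\theta_{t-1}$. Hence $\E_QZ_t\le1+e^{\Lambda^2}/n$. By Jensen's inequality and the bound in \eqref{eq:kl},
\[
\KL(Q\,\|\,P)=\sum_{t=1}^T\E_Q\Big[\tfrac12\norm{\theta_{t-1}-\ts}^2+\log Z_t\Big]
\le\frac k2+\frac{Te^{\Lambda^2}}n\le k .
\]
The event $A=\{\norm{\theta_T-\ts}\le0.1\}$ has $Q(A)\ge1-100\Lambda^2/T\ge0.99$.

Call $\mathcal D$ \emph{good} if
\[
\KL\big(Q(\cdot\mid\mathcal D)\,\|\,P(\cdot\mid\mathcal D)\big)\le50k\qquad\text{and}\qquad Q(A\mid\mathcal D)\ge\tfrac12 .
\]
By the chain rule and two applications of Markov's inequality, $\mathcal D$ is good with $Q$-probability at least $0.96$. The rows of $\mathcal D$ are independent under both laws. The likelihood ratio of row $t$ is $\frac1n\sum_i\rho_{\ts}(y_{ti})$, which has $P$-variance at most $e^{\Lambda^2}/n$. So the two laws of $\mathcal D$ are within $\frac T2\sqrt{e^{\Lambda^2}/n}\le0.005$ in total variation, and $\mathcal D$ is good with $P$-probability at least $0.955$.

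For good $\mathcal D$, inequality \eqref{eq:dp} gives $P(A\mid\mathcal D)\ge\frac14e^{-100k}$. Perform $\lceil20e^{100k}\rceil=\Lambda^{O(\Lambda^2)}$ conditionally independent runs on $\mathcal D$ and list their outputs. All of them miss $A$ with conditional probability at most $e^{-5}$.
\end{proof}

The second lemma reduces the problem near a point $c$ to an analytic problem in $O(\Lambda^2)$ variables. Let
\[
H_c=\E\big[\nabla f(c+\omega)\nabla f(c+\omega)^T\big],\qquad\tau=10^{-5},
\]
and let $\hat H$ be symmetric with $\norm{\hat H-H_c}\le\tau$ in operator norm. Let $V$ be spanned by the eigenvectors of $\hat H$ with eigenvalues above $2\tau$, and put $W=V^\perp$. For $v\in V$ and $w\in W$ define
\[
\theta(v,w)=\Pi_Vc+v+w,\qquad\Phi_v(w)=-\Pi_W\nabla\bar f(\theta(v,w)),\qquad\B=\{v\in V:\norm{v}\le0.1\}.
\]

\begin{lemma}[Dimension Reduction]\label{lem:local}
Let $\norm{c}\le\Lambda$. Then $m=\dim V\le\Lambda^2/\tau$. If $\norm{\Pi_Wc}\le0.2$, the following hold.
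\begin{enumerate}
\item[(a)] For $v\in\B$, the map $\Phi_v$ is a $\frac1{40}$-contraction from $\{\norm{w}\le0.1\}$ into $\{\norm{w}\le0.01\}$. If $w(v)$ is its fixed point and $\psi(v)=J(\theta(v,w(v)))$, then
\[
|J(\theta(v,w))-\psi(v)|\le\norm{w-w(v)}^2\qquad(\norm{w}\le0.1).
\]
\item[(b)] On $\B$, the function $\psi$ is $10\Lambda$-Lipschitz. For every $D$, it is within $\Lambda3^{-D}$ of a polynomial $\psi_D$ of total degree at most $D$.
\end{enumerate}
Moreover, if $c$ is within $0.1$ of a global minimizer $\ts$, then $\norm{\Pi_Wc}\le0.2$ and $\min_\B\psi=\min J$.
\end{lemma}

\begin{proof}
The quadratic form of $H_c$ is at least $\tau$ on unit vectors of $V$, and $\mathrm{tr}\,H_c\le\Lambda^2$. This bounds $m$. On unit vectors of $W$, real or complex, the form is at most $3\tau$.

The function $\bar f$ extends to an entire function, with $\nabla\bar f(c+z)=\E[\rho_z(\omega)\nabla f(c+\omega)]$. By Cauchy--Schwarz, for complex $z$ with $\norm{z}\le1$,
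\begin{equation}\label{eq:complex}
\norm{\nabla\bar f(c+z)}\le\Lambda\sqrt e,\qquad\norm{\Pi_W\nabla\bar f(c+z)}\le\sqrt{3\tau e}<0.01 .
\end{equation}
Cauchy's estimate then bounds the Jacobian of $\Pi_W\nabla\bar f(c+z)$ by $0.01/0.4=1/40$ for $\norm{z}\le0.6$.

Suppose $\norm{\Pi_Wc}\le0.2$, and allow complex $v,w$ with $\norm{v}\le0.3$ and $\norm{w}\le0.1$. Then $\norm{\theta(v,w)-c}\le0.6$, so $\Phi_v$ is a contraction as claimed. Its fixed point $w(v)$ is the uniform limit of the iterates started at $0$. It is therefore holomorphic in $v$, and real for real $v$. The gradient of $w\mapsto J(\theta(v,w))$ is $w-\Phi_v(w)$, which vanishes at $w(v)$ and is $\frac{41}{40}$-Lipschitz. This proves (a).

Extend $J$ holomorphically as $\bar f(\theta)+\frac12\theta^T\theta$. By \eqref{eq:complex}, on the complex ball $\norm{v}\le0.3$,
\[
|\psi(v)-J(c)|\le0.6\,(\Lambda\sqrt e+\Lambda+0.6)\le2\Lambda .
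\]
Apply Cauchy's estimates on complex lines. On $\B$ they give $\norm{\nabla\psi}\le2\Lambda/0.2$, and they bound the homogeneous Taylor term of degree $j\ge1$ by $2\Lambda3^{-j}$. Summing over $j>D$ proves (b).

Finally let $\norm{c-\ts}\le0.1$. From $\ts=-\nabla\bar f(\ts)$ and \eqref{eq:complex} we get $\norm{\Pi_W\ts}\le0.01$, so $\norm{\Pi_Wc}\le0.11$. The vector $v^\ast=\Pi_V(\ts-c)$ lies in $\B$, and $\Pi_W\ts$ is a fixed point of $\Phi_{v^\ast}$. Hence $\psi(v^\ast)=J(\ts)$. Every value of $\psi$ on $\B$ is a value of $J$, so this is the minimum.
\end{proof}

We also need two classical results. First, a polynomial $q$ of total degree $D$ on a Euclidean ball of radius $r$ satisfies $\max\norm{\nabla q}\le D^2\max|q|/r$ \citep{Kellogg}. Second, the solvability over $\R^m$ of $s$ polynomial inequalities of degree at most $D\ge2$, with integer coefficients of $b$ bits, can be decided in $b^{O(1)}(sD)^{O(m)}$ bit operations \citep{Renegar}.

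\begin{proof}[Proof of theorem~\ref{thm:main}]
Subtracting a constant from $f$, assume $\bar f(0)=0$. A \emph{sample} consists of $y\sim\N(0,I)$, two independent oracle answers $G,G'$ at $y$, and an independent $U$ uniform on $[0,1]$. The quantities
\[
\rho_\theta(y)\,G,\qquad\rho_{U\theta}(y)\,\theta^TG,\qquad\tfrac12\rho_\theta(y)\,(GG'^T+G'G^T)
\]
are unbiased for $\nabla\bar f(\theta)$, $\bar f(\theta)$ and $H_\theta$. For $\norm{\theta}\le\Lambda+1$, their second moments are at most $S=(\Lambda+1)^4e^{(\Lambda+1)^2}$, using the Frobenius norm for the last.

The algorithm works in rounds. Each round uses one fresh batch of samples and applies lemma~\ref{lem:mom} simultaneously at all the points it needs. These points depend only on earlier batches. We describe the steps on the event that all estimates are accurate; the algorithm halts if it exceeds its budget. Put $\eta=\eps/30$ and $D=\lceil\log_3(\Lambda/\eta)\rceil$.

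\emph{Step 1: centers.} Compute the list of lemma~\ref{lem:pool}. For each $c$ in it, estimate $H_c$ within $\tau/2$. The estimate is a sum of few rank-two matrices. Diagonalize it on their span, up to a further error $\tau/2$, by Jacobi rotations. This gives $\hat H$ and an orthonormal basis of $V$. Discard $c$ if $\norm{\Pi_Wc}>0.2$. Steps 2--4 are carried out for all remaining centers in parallel.

\emph{Step 2: evaluating $\psi$.} Take a rational grid $\mathcal G\subset\B$ such that every point of $\B$ is within $0.1/(2D^2)$ of it. It has $(O(\sqrt m\,D^2))^m$ points, or one point if $m=0$. For each $v\in\mathcal G$, iterate $w\gets\Phi_v(w)$ from $w=0$, estimating $\Phi_v(w)$ within $\sqrt\eta/20$. By lemma~\ref{lem:local}(a), the iterates satisfy $\norm{w}\le0.1$, and after $O(\lambda)$ rounds $\norm{w-w(v)}\le\sqrt\eta/10$. Then estimate $J(\theta(v,w))$ within $\eta/2$ and round it to a rational number. This gives $\hat\psi(v)$ within $\eta$ of both $\psi(v)$ and $J(\theta(v,w))$.

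\emph{Step 3: fitting a polynomial.} By linear programming, find a polynomial $p$ of degree at most $D$ with $|p-\hat\psi|\le3\eta$ on $\mathcal G$. This is feasible because $|\psi_D-\hat\psi|\le2\eta$ there. By Kellogg's inequality and the choice of $\mathcal G$,
\[
\max_\B|p-\psi_D|\le2\max_{\mathcal G}|p-\psi_D|\le10\eta .
\]
Hence $|p-\psi|\le11\eta$ on $\B$.

\emph{Step 4: minimizing it.} Use Renegar's decision procedure and bisection to find $t\le\min_\B p+\eta$ such that $\{v\in\B:p(v)\le t\}$ is nonempty. Bisect the coordinates in the same way to find $\hat v\in\B$ within $\eta/(10\Lambda)$ of this set. Each decision involves $O(m)$ inequalities. By lemma~\ref{lem:local}(b),
\[
\psi(\hat v)\le\min_\B p+13\eta\le\min_\B\psi+24\eta .
\]
Repeat step 2 at $\hat v$ to obtain a point $\theta(\hat v,w)$ and an estimate of its value.

Return the point with the least estimate over all centers. If some center is within $0.1$ of $\ts$, its point has value at most $\min J+25\eta$, by the last part of lemma~\ref{lem:local}. The returned point then has value at most $\min J+27\eta\le\min J+\eps$.

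It remains to count. The total number of estimates is $n=(\Lambda\lambda)^{O(\Lambda^2)}$, and all are at points of norm at most $\Lambda+1$. We divide a failure probability of $0.04$ equally among the rounds. There is one matrix round, with $O(S\log n)$ samples. There are $O(\lambda)$ gradient rounds, with $O(S\eps^{-1}\log n)$ samples each, and two value rounds, with $O(S\eps^{-2}\log n)$ samples each. Since $\lambda=O(1/\eps)$ and $\log n=O(\Lambda^2\log(\Lambda\lambda))$, the total, including lemma~\ref{lem:pool}, is $e^{\Lambda^2+O(\Lambda)}\eps^{-2}\log\lambda$.

Each estimate, and each diagonalization, takes $(\Lambda\lambda)^{O(\Lambda^2)}d\,\eps^{-2}$ operations. The linear programs and the decision problems have rational data of total size $(\Lambda\lambda)^{O(\Lambda^2)}$, independent of $d$, and take $(\Lambda\lambda)^{O(\Lambda^2)}$ operations. The success probability is at least $0.94-0.04$.
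\end{proof}

\section{LOWER BOUNDS}\label{sec:lower}

We now show that each of the three kinds of dependence on $\Lambda$ above is needed. The proofs are in the appendix.

\begin{theorem}[Queries]\label{thm:queries}
Let $\Lambda$ exceed a sufficiently large absolute constant, and let $d\ge\Lambda^2$. Consider a randomized algorithm that makes at most $\frac1{10}e^{\Lambda^2/200}$ adaptive queries for exact values and gradients of $f$. For some $\Lambda$-Lipschitz $f$, its error in minimizing $J$ over $\R^d$ exceeds $\Lambda^2/30$ with probability at least $3/4$. The same holds with $J$ replaced by the convex surrogate $F$ of \eqref{eq:F} at the threshold $\alpha=1$.
\end{theorem}

Thus convexification does not reduce the worst-case number of queries below $e^{\Omega(\Lambda^2)}$, while $e^{O(\Lambda^2)}$ queries solve the original problem at any fixed accuracy.

The randomized exponential time hypothesis implies that no randomized algorithm decides 3-SAT on $n$ variables in time $2^{o(n)}$ \citep{IP}. The next result is stated for Turing machines, with $f$ and $\nabla f$ supplied to any requested precision.

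\begin{theorem}[Time]\label{thm:eth}
Under the randomized exponential time hypothesis, no algorithm minimizes $J$ over $\R^d$ within $\eps$, with probability $2/3$ and for all $\Lambda$-Lipschitz $f$, in time $\Lambda^{o(\Lambda^2)}(d/\eps)^{O(1)}$.
\end{theorem}

The last result shows that theorem~\ref{thm:main} cannot be extended to general constraint sets given by projections. It also shows that the exponent in corollary~\ref{cor:restart} is within $9/2$ of the best possible.

\begin{theorem}[Projections]\label{thm:proj}
For every $\Lambda\ge2$ there are a dimension $d$ and a $\Lambda$-Lipschitz $f$ with the following property. Suppose a randomized algorithm knows $f$ and accesses a compact convex set $\C$ only through $\Proj_\C$. If for every $\C$ it returns an $\eps$-optimal point of $\C$ with probability $1/2$, then it makes $\Omega_\Lambda(\eps^{-(\Lambda^2-3)/2})$ projections in the worst case, as $\eps\to0$.
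\end{theorem}

\section{CONTROL PROBLEMS}\label{sec:control}

\subsection{Problem Setup}

We restore $\kappa$ and $\sigma$, and take the dynamics and policies of \citet{DFT}:
\[
x_{t+1}=\mathcal F(x_t,y_t,\xi_t,t),\qquad y_t=K_t\phi(x_t,t)+\omega_t,\qquad\omega_t\sim\N(0,\sigma^2I),\qquad t=1,\dots,N.
\]
The maps $\mathcal F$ and $\phi$ are measurable, and $\norm{\phi}\le1$. The initial state and the disturbances $\xi_t$ have an arbitrary joint law, independent of the i.i.d.\ noise $\omega_t$. The cost $\ell$ is a measurable function of the states and applied inputs, with values in $[0,M]$. The gains $\mathbf K=(K_1,\dots,K_N)$ have $d$ entries in total, and the objective is
\begin{equation}\label{eq:ctrl}
J(\mathbf K)=\E\,\ell+\frac\kappa2\sum_{t=1}^N\norm{K_t}_F^2 .
\end{equation}
A \emph{rollout} is one episode in which we observe the features, choose the inputs $y_t$, and observe $\ell$. So the noise $\omega_t$ is either simulated or injected for exploration. No model of $\mathcal F$ is needed.

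\subsection{Globally Optimal Policy Search}

\begin{theorem}[Policy Search]\label{thm:ctrl}
Let $\Lambda=\max\{2,\sqrt2M/(\kappa\sigma^2)\}$, and let $\C$ be a linear subspace of gains, given by an orthonormal basis. With probability $0.9$, one can minimize \eqref{eq:ctrl} over $\C$ within $\eps\kappa\sigma^2$, using
\[
e^{\Lambda^2+O(\Lambda)}\,d\,\eps^{-2}\log\lambda\ \text{ rollouts}\qquad\text{and}\qquad
(\Lambda\lambda)^{O(\Lambda^2)}\,d^{O(1)}\eps^{-2}\ \text{ operations}.
\]
For an arbitrary closed convex $\C$, the same accuracy is reached with $d\,(O(\Lambda^5/\eps))^{\Lambda^2/2+3}$ rollouts, projections and vector operations.
\end{theorem}

Subspace constraints include decentralized sparsity patterns and time-invariant gains. Partial observation is expressed through $\phi$. The horizon and the dimensions of the system enter only through $d$.

\begin{proof}
We first move the noise from the inputs to the gains, reversing the local reparameterization of \citet{Kingma}. Write $\phi_t=\phi(x_t,t)$. Let $h(\mathbf Y)\in[0,M]$ be the expected cost under the inputs
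\[
y_t=Y_t\phi_t+\sigma\sqrt{1-\norm{\phi_t}^2}\,\zeta_t,\qquad\zeta_t\sim\N(0,I)\text{ independent}.
\]
Let $\mathbf Y=\mathbf K+\sigma\mathbf Z$, where $\mathbf Z$ has independent standard normal entries. Condition on the initial state, the disturbances and the earlier inputs. These determine $\phi_t$ and are independent of $(Z_t,\zeta_t)$, so $y_t$ has conditional law $\N(K_t\phi_t,\sigma^2I)$. Therefore
\[
J(\mathbf K)=\E\,h(\mathbf K+\sigma\mathbf Z)+\frac\kappa2\norm{\mathbf K}^2 .
\]
One rollout gives an unbiased estimate $\hat h\in[0,M]$ of $h$ at any chosen point. If $\C$ is a subspace, we absorb the component of $\sigma\mathbf Z$ orthogonal to $\C$ into $h$. This preserves both properties and leaves an unconstrained problem of dimension at most $d$, which we again call $d$.

Next we use half of the noise to make the function Lipschitz. Put $s=\sigma/\sqrt2$ and $f(\mathbf Y)=\E\,h(\mathbf Y+s\mathbf Z)$. Then $J$ has the form \eqref{eq:J} with noise level $s$, and
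\[
\nabla f(\mathbf Y)=s^{-1}\,\E\big[(\hat h(\mathbf Y+s\mathbf Z)-M/2)\,\mathbf Z\big].
\]
Testing against unit vectors gives $\norm{\nabla f}\le M/(2s)$. A single draw of the estimator in this formula has second moment at most $dM^2/(4s^2)$. The average of $d$ draws therefore has second moment at most $M^2/(2s^2)=M^2/\sigma^2$. This is a gradient oracle with $L=M/\sigma$, and $L/(\kappa s)\le\Lambda$. Apply theorem~\ref{thm:main} or corollary~\ref{cor:restart}.
\end{proof}

The second half of the proof applies to any bounded measurable $h$. It thus also covers networks of any architecture, trained with a bounded loss, Gaussian weight noise and weight decay.

\begin{remark}
\citet{DFT} penalize the control energy $\frac12\E\sum_t\norm{K_t\phi_t}^2$ rather than the gains. Theorem~\ref{thm:ctrl} does not extend to that penalty unless $\mathrm{NP}\subset\mathrm{BPP}$. To see this, let $x_1$ be a uniformly random edge $(a,b)$ of a graph. Take $\phi_1=e_a$, $\phi_2=e_b$, scalar inputs, $K_1=K_2$, $\sigma=1$ and $\ell=M\mathbf 1\{y_1y_2>0\}$. Let $\nu$ be the least fraction of uncut edges. Any gain defines a random cut, by taking the signs of its entries plus independent noise, and this cut leaves an expected fraction $\E\ell/M$ of the edges uncut. Entries $\pm M^{1/4}$ achieve total cost at most $M\nu+2Me^{-\sqrt M/2}+\sqrt M$. For a large constant $M$, additive accuracy $1$ would therefore approximate MAX-CUT beyond the threshold of \citet{Hastad}.
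\end{remark}

\section{CONCLUSION AND FUTURE WORK}

For Lipschitz functions, Gaussian noise and a ridge penalty make global optimization tractable in every dimension when $\Lambda$ is fixed, with no need for risk-aversion. In the unconstrained case, the dependence on $\Lambda$ is $e^{\Theta(\Lambda^2)}$ in queries. It is $\Lambda^{O(\Lambda^2)}$ in time, and conditionally no better. With a projection oracle, the exponent of $1/\eps$ is $\Lambda^2/2+O(1)$. We have not determined the constant in the query exponent, which lies between $1/200$ and $1$. It would also be useful to find a practical version of the local step, and to treat the risk factors $0<\alpha\kappa\sigma^2<1$ that lie between the expected cost and its convexification.

\appendix
\section{APPENDIX}

\subsection{PROOF OF THEOREM \ref{thm:queries}}

Put $b=\Lambda/2$ and $a=b/5$. For a uniformly random unit vector $u$, let
\[
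h_u(y)=b\,\big(u^Ty-a\norm{y}/\sqrt d-1\big)_+ .
\]
This function is $\Lambda$-Lipschitz. It vanishes near a given $y$ unless $y\ne0$ and $u^Ty\ge a\norm{y}/\sqrt d$. By the standard bound on spherical caps, that event has probability at most $e^{-a^2/2}=e^{-\Lambda^2/200}$.

Run the algorithm on the zero function and call its output $\theta$, which is independent of $u$. With probability at least $0.9$, the runs on $\pm h_u$ are identical to this one. By Chebyshev's inequality, with probability at least $8/9$,
\[
b\,|u^T\theta|\le3b\norm{\theta}/\sqrt d\le\tfrac32\norm{\theta}.
\]
Both events hold with probability above $3/4$, and we assume that they do. Since $\E\norm{bu+\omega}\le\sqrt{b^2+d}\le1.12\sqrt d$,
\begin{equation}\label{eq:hu}
\E\,h_u(bu+\omega)\ge0.776\,b^2-b .
\end{equation}

For the objective $J$, take $f=-h_u$. By \eqref{eq:hu}, $J(bu)\le-0.276\,b^2+b$. From $h_u(y)\le b|u^Ty|$ we get
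\[
J(\theta)\ge\tfrac12\norm{\theta}^2-\tfrac32\norm{\theta}-b\ge-\tfrac98-b .
\]

For the surrogate, take $f=h_u$. A change of variables gives $F(z)=\log\E\,e^{f(\omega)+z^T\omega}$. From $e^{h_u(y)}\le1+e^{bu^Ty}$ we get $F(-bu/2)\le b^2/8+\log2$. Changing measure to $\N(bu,I)$ and using Jensen's inequality and \eqref{eq:hu},
\[
F(\theta)\ge\E\,h_u(bu+\omega)+b\,u^T\theta-\tfrac12b^2\ge0.276\,b^2-b-\tfrac32\norm{\theta}.
\]
Also $F(\theta)\ge\frac12\norm{\theta}^2$, because $f\ge0$. Treating $\norm{\theta}\le b$ and $\norm{\theta}>b$ separately gives $F(\theta)\ge0.276\,b^2-2.5\,b$.

In both problems the error is at least $0.151\,b^2-O(b)$, which exceeds $\Lambda^2/30$ for large $\Lambda$. Averaging over $u$ yields a fixed hard instance for each. \qed

\subsection{PROOF OF THEOREM \ref{thm:eth}}

Take a 3-CNF formula on $n$ variables, with $n$ large and at most $8n^3$ distinct clauses. Put $r=\lfloor\frac14\log_2n\rfloor$ and $q=2^r$. Split the variables into $d=\lceil n/r\rceil$ blocks of $r$ variables, padding the last block. Index the assignments of a block by $j\in\{0,\dots,q-1\}$. The shifted Fej\'er kernels
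\[
k_j(x)=\frac1q\sum_{|l|<q}\Big(1-\frac{|l|}q\Big)e^{il(x-2\pi j/q)}
\]
are nonnegative, sum to $1$, and satisfy $k_j(2\pi j/q)=1$. The Fourier coefficients of each have absolute sum $1$.

For $\theta\in\R^d$, give block $i$ the assignment $j$ with probability $k_j(\theta_i)$, independently across blocks. Let $p(\theta)\ge0$ be the expected number of violated clauses. If the formula is satisfiable, $p$ vanishes at some point of $[0,2\pi]^d$. Otherwise $p\ge1$ everywhere.

Each clause involves at most three blocks. So $p$ is a trigonometric polynomial with $n^{O(1)}$ terms, whose coefficients have absolute sum $n^{O(1)}$ and whose frequencies $\nu$ satisfy $\norm{\nu}^2\le3q^2\le3\sqrt n$. Obtain $\tilde p$ by multiplying the coefficient at $\nu$ by $e^{\norm{\nu}^2/2}$. Then $\E\,\tilde p(\theta+\omega)=p(\theta)$. With $\delta=2^{-\lceil3\sqrt n\rceil}$, the function $\delta\tilde p$ is $1$-Lipschitz for large $n$. Define
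\[
f(y)=\tfrac12\big(\norm{y}-10\sqrt d\big)_+^2-\tfrac12\norm{y}^2+\delta\tilde p(y).
\]
This is $\Lambda$-Lipschitz with $\Lambda=11\sqrt d$. Its value and gradient can be computed in time polynomial in $n$, the query length and the requested precision. We have
\[
J(\theta)=-\frac d2+\frac12\E\big(\norm{\theta+\omega}-10\sqrt d\big)_+^2+\delta\,p(\theta).
\]
The middle term is nonnegative. On $[0,2\pi]^d$ we have $\norm{\theta}\le7\sqrt d$, so that term is at most $\frac12\E(\norm{\omega}-3\sqrt d)_+^2$. By the Gaussian tail bound $\Pr(\norm{\omega}>\sqrt d+t)\le e^{-t^2/2}$, this is at most $e^{-2d}\le\delta/4$.

Take $\eps=\delta/4$. If the formula is satisfiable, every $\eps$-optimal $\theta$ has $p(\theta)\le1/2$. Evaluating $p$ at the output therefore decides satisfiability. Since $\Lambda^2\log\Lambda=O(n)$ and $d/\eps=2^{O(\sqrt n)}$, an algorithm as in the theorem would do so in time $2^{o(n)}$. \qed

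\subsection{PROOF OF THEOREM \ref{thm:proj}}

Let $d=\lfloor\Lambda^2\rfloor-1$ and $f(y)=-\Lambda\norm{y}$. Then $J(\theta)=j(\norm{\theta})$ for a smooth even function $j$. We use the identity $\E\norm{\omega}^3=(d+1)\E\norm{\omega}$. It gives
\[
j''(0)=1-\frac\Lambda d\,\E\big[(\norm{\omega}^2-d)\norm{\omega}\big]=1-\frac\Lambda d\,\E\norm{\omega}.
\]
By the strict Cauchy--Schwarz inequality, it also gives $d=\E\norm{\omega}^2<\sqrt{d+1}\,\E\norm{\omega}\le\Lambda\,\E\norm{\omega}$. So $j''(0)<0$. Hence there are $R,a>0$, depending only on $\Lambda$, such that $j$ decreases on $[0,2R]$ and $j'\le-a$ on $[R,2R]$.

Let $\C_0$ be the ball of radius $R$, and let $\eps$ be so small that $h=2\eps/(aR)\le1$. For a unit vector $u$, let $\C_u$ be the convex hull of $\C_0$ and the point $(1+h)Ru$. The minimum of $J$ on $\C_u$ is at most $j(R)-2\eps$. So every $\eps$-optimal point of $\C_u$ lies outside $\C_0$.

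Let $\Gamma_u=\{x:(1+h)u^Tx>\norm{x}\}$. If $x\notin\Gamma_u$, then $\Proj_{\C_u}(x)=\Proj_{\C_0}(x)$. This is clear for $x\in\C_0$. For $x\notin\C_0$, the half-space supporting $\C_0$ at $Rx/\norm{x}$ contains $(1+h)Ru$, and so contains $\C_u$. In particular $\C_u\setminus\C_0\subset\Gamma_u$.

The cone $\Gamma_u$ has angle $O(\sqrt h)$. For uniform $u$, it contains a given point with probability $O_\Lambda(\eps^{(d-1)/2})$. Suppose the algorithm makes at most $n$ projections, and run it on $\C_0$. Unless one of its queries or its output lies in $\Gamma_u$, the run on $\C_u$ is the same and fails. Hence $(n+1)\,O_\Lambda(\eps^{(d-1)/2})\ge1/2$. Since $d-1>\Lambda^2-3$, the theorem follows. \qed

\end{document}
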